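\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\mathbb{E}_{w^*}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\gd}{\mathrm{gd}}
\newcommand{\ridge}{\mathrm{ridge}}
\DeclareMathOperator{\tr}{tr}

\title{Gradient Descent Dominates Ridge Regression:\\ A Short Proof by a Change of Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Bartlett, Kakade, Lee, and Yu proved that early-stopped \emph{gradient descent} (GD) \emph{dominates} \emph{ridge regression}: on each well-specified linear regression problem with bounded signal-to-noise ratio, GD matches the excess risk of ridge up to a constant, and on some problems it wins by a polynomial factor. We give a short, self-contained proof, for the same problems, stepsizes, and sample sizes, and with an exponentially small failure probability as in the original.

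The proof has two parts. First, a single \emph{change of norm} reduces the upper bound for GD to two scalar inequalities. Second, the lower bounds needed for ridge regression are read off from the \emph{leverage scores} of the columns of the design. No existing risk bound is used, and the only concentration tool is Bernstein's inequality on a net.
\end{abstract}

\section{Introduction}
Stopping \emph{gradient descent} (GD) early and adding an $\ell_2$ penalty are two classical ways to regularize least squares. In fixed design they are easy to compare. Both estimators and the risk are diagonal in the eigenbasis of the empirical covariance $\hS$, so one compares two scalar functions. In random design the risk is measured by the population covariance $\Sigma$, which does not commute with $\hS$. The scalar argument then covers isotropic priors \citep{ali2019continuous}, but says nothing directly about a general signal.

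\citet{wu2025risk} settled the general case. They proved an upper bound for GD (their Theorem~3.1) by a block-matrix analysis, and matched it against the ridge lower bound of \citet{tsigler2023benign} to conclude that GD is never worse than ridge by more than a constant (their Theorem~3.2). This paper reproves both theorems by making the scalar argument work in random design. Table~\ref{tab:proofs} compares the two proofs.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:proofs}
\begin{tabular}{l|l|l}
\toprule
step & \citet{wu2025risk} & this paper\\
\midrule
GD bias & four block terms, Woodbury's identity & change of norm, two lines\\
GD variance & two block terms, Woodbury's identity & change of norm, one line\\
ridge lower bound & quoted from \citet{tsigler2023benign} & proved from leverage scores\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
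Our main point is that \textbf{one change of norm removes the noncommutativity}. Let $\tl$ be the effective regularization, that is, the explicit penalty plus the contribution of the tail of the spectrum. With high probability,
\[
\Sigma\preceq 7(\hS+\tl I).
\]
The right side commutes with every operator that GD produces. The inequality is very loose in the tail directions, so we never apply it to the tail of the signal, only to what GD learns from that tail. With this precaution it loses only a constant.

Second, we show that \textbf{the comparison does not need a sharp variance bound for ridge}. The variance of GD is at most four times that of ridge for every design matrix. What remains is a lower bound on the ridge bias and a crude one on the ridge variance, and both follow from the diagonal entries of one matrix.

The proof of the two theorems consists of Section~\ref{sec:prelim}, the case analysis in Section~\ref{sec:main}, and Appendices~\ref{app:upper} and~\ref{app:lower}. It takes place on a single event, so the conclusions hold for all penalties and stepsizes at once. To complete the dominance statement, we also derive the non-Bayesian version and a polynomial separation. The results of \citet{wu2025risk} on stochastic gradient descent and on minimax rates are not treated here.

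\paragraph{Notation.}
The relations $\lesssim$ and $\gtrsim$ hide positive factors that depend only on the subgaussian parameter $\sigma_x^2$, unless we say otherwise. The symbol $\preceq$ is the positive semidefinite order, $\|M\|$ is the operator norm, and $\|v\|_M^2:=v^\top Mv$.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Linear regression.}
The covariate $x$ lies in a separable Hilbert space $\mathbb H$ of dimension $d\le\infty$, and $\Sigma:=\E xx^\top$ has finite trace. The response is $y=x^\top w^*+\epsilon$, and the excess risk is $\risk(w):=\|w-w^*\|_\Sigma^2$. The kernel of $\Sigma$ plays no role, so we discard it. We use coordinates in an eigenbasis $(e_i)$ of $\Sigma$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $\lambda_{d+1}:=0$ if $d<\infty$. A sample of size $n$ gives the design $X$, with one row per observation, and the response vector $Y\in\R^n$. Write
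\[
\hS:=X^\top X/n,\qquad K:=XX^\top/n .
\]
These two operators have the same nonzero eigenvalues.

\begin{assumption}[design and noise]\label{as:main}
The standardized coordinates $z_i:=e_i^\top x/\sqrt{\lambda_i}$ are independent and $\sigma_x^2$-subgaussian, meaning $\E e^{sz_i}\le e^{\sigma_x^2s^2/2}$ for all $s\in\R$. Given $x$ and $w^*$, the noise $\epsilon$ has mean zero and variance at most $\sigma^2$.
\end{assumption}

Throughout, $w^*$ is either fixed or drawn from a \emph{symmetric prior}. The latter means that $w^*$ is independent of $X$ and $\E w_i^*w_j^*=\bar w_i^2\mathbf 1\{i=j\}$ for some $\bar w\in\mathbb H$. We write $\Ew$ for the average over the prior, which is vacuous for fixed $w^*$. For $b>0$, \citet{wu2025risk} consider two classes of problems that satisfy Assumption~\ref{as:main} with noise variance equal to $\sigma^2$:
\begin{itemize}
\item $\Lb_b'$, in which $w^*$ has a symmetric prior and $\|\bar w\|_\Sigma^2\le b\sigma^2$;
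\item $\Lb_b$, in which $w^*$ is fixed, each $z_i$ has a symmetric law, and $\|w^*\|_\Sigma^2\le b\sigma^2$.
\end{itemize}

\paragraph{Algorithms.}
Both estimators have the form $\hat w=q(\hS)X^\top Y/n$ for a scalar function $q$, with residual $g(s):=1-sq(s)$.
\begin{itemize}
\item \textbf{Ridge regression} $\hat w^\ridge_\lambda$ has $q(s)=1/(s+\lambda)$ and $g(s)=\lambda/(s+\lambda)$. At $\lambda=0$ we take the limit, which is the least squares solution of minimum norm.
\item \textbf{Gradient descent} $\hat w^\gd_t$ performs $t$ steps $w\leftarrow w-\frac\eta nX^\top(Xw-Y)$ starting from zero. It has $q(s)=\eta\sum_{j=0}^{t-1}(1-\eta s)^j$ and $g(s)=(1-\eta s)^t$. The stepsize satisfies $0<\eta\le1/\|K\|$ and may depend on $X$.
\end{itemize}
The error $\hat w-w^*$ equals $-g(\hS)w^*+q(\hS)X^\top(Y-Xw^*)/n$. Hence
\begin{equation}\label{eq:bv}
\E[\risk(\hat w)\mid X]\le B+\sigma^2V,\qquad
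B:=\Ew\|g(\hS)w^*\|_\Sigma^2,\qquad
V:=\tfrac1n\tr\big(\Sigma\,\hS q(\hS)^2\big),
\end{equation}
with equality when the noise variance equals $\sigma^2$. Superscripts on $B$ and $V$ indicate the algorithm.

If $\lambda>0$ and $t=\lfloor1/(\eta\lambda)\rfloor$, then the functions of GD satisfy
\begin{equation}\label{eq:scalar}
0\le q(s)\le\frac2{s+\lambda},\qquad 0\le g(s)\le\frac{2\lambda}{s+\lambda},\qquad 0\le s\le1/\eta .
\end{equation}
The first bound holds because $q(s)\le\min\{\eta t,1/s\}$ and $\eta t\le1/\lambda$. The second holds because $g(s)\le1/(1+\eta ts)$ and $1+s/\lambda\le1+\eta(t+1)s\le2+\eta ts$.

\paragraph{Additional notation.}
Let $a_i:=Xe_i/\sqrt n$ be the rescaled $i$-th column of $X$, so that $K=\sum_ia_ia_i^\top$ and $\hS_{ii}=\|a_i\|^2$. For a finite index $0\le k\le d$, we split vectors as $v=v_{\le k}+v_{>k}$ and set
\[
K_{\le k}:=\sum_{i\le k}a_ia_i^\top,\qquad K_{>k}:=\sum_{i>k}a_ia_i^\top,\qquad \tau_k:=\frac1n\sum_{i>k}\lambda_i .
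\]

\subsection{Concentration of the design}
We use the following standard estimate. Let $\zeta_j\in\R^p$ be independent vectors with identity covariance whose projections on unit vectors are $\sigma_x^2$-subgaussian, and let $\alpha_j\ge0$ be summable. There is $\kappa\ge1$, depending only on $\sigma_x^2$, such that for each $u>0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:bernstein}
\Big\|\sum_j\alpha_j(\zeta_j\zeta_j^\top-I)\Big\|\le\frac14\sum_j\alpha_j+\kappa(p+u)\max_j\alpha_j .
\end{equation}
Indeed, Bernstein's inequality on a $1/4$-net of the sphere with at most $9^p$ points bounds the left side by a constant times $((p+u)\sum_j\alpha_j^2)^{1/2}+(p+u)\max_j\alpha_j$; see \citet[Sections~2.8 and~4.4]{vershynin2018high} or \citet[proof of Lemma~9]{bartlett2020benign}. Then use $\sum_j\alpha_j^2\le\max_j\alpha_j\sum_j\alpha_j$ and the AM--GM inequality.

For the rest of the paper, fix $L:=5\kappa$, $c_0:=8L$, and $m:=\lfloor n/c_0\rfloor$.

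\begin{lemma}[the good event]\label{lem:event}
Under Assumption~\ref{as:main}, for each $n\ge1$ there is an event $\Omega$, determined by $X$ and of probability at least $1-e^{-n/c_0}$, on which the following hold for all $k\le m$:
\begin{gather}
\tfrac12\|v_{\le k}\|_\Sigma^2\le\|v_{\le k}\|_{\hS}^2\le\tfrac32\|v_{\le k}\|_\Sigma^2\quad\text{for all }v,\tag{E1}\label{E1}\\
\|K_{>k}-\tau_kI\|\le\tau_k/4+L\lambda_{k+1},\tag{E2}\label{E2}\\
\textstyle\sum_{i>k}\lambda_i\|a_i\|^2\le L\sum_{i>k}\lambda_i^2,\tag{E3}\label{E3}\\
\Ew\|w^*_{>k}\|_{\hS}^2\le L\,\Ew\|w^*_{>k}\|_\Sigma^2.\tag{E4}\label{E4}
\end{gather}
\end{lemma}
\begin{proof}
Apply \eqref{eq:bernstein} with $u:=2n/c_0+\log4\le2n$. For \eqref{E1} with $k\ge1$, use the standardized rows cut to $p=k$ coordinates, with weights $1/n$. Here $n\ge c_0$, so $\kappa(k+u)/n\le5\kappa/c_0<1/4$. For \eqref{E2}, use the standardized columns $i>k$, with $p=n$ and weights $\lambda_i/n$.

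The left side of \eqref{E4} is $\|Xw^*_{>k}\|^2/n$ for fixed $w^*$, and $\sum_{i>k}\bar w_i^2\|a_i\|^2$ under a symmetric prior. Each of these, like the left side of \eqref{E3}, is a weighted sum of squares of independent standardized $\sigma_x^2$-subgaussian variables, with every weight repeated $n$ times. Taking $p=1$ bounds such a sum by $5/4+3\kappa\le L$ times its mean. The total failure probability is at most $4(m+1)e^{-u}\le e^{-n/c_0}$.
\end{proof}

\subsection{Lower bounds for ridge regression}
Given $\lambda>0$, define the critical index
\[
k^*:=\min\{k\ge0:\lambda+\tau_k\ge c_0\lambda_{k+1}\}.
\]
We need only the following part of the bounds of \citet{bartlett2020benign} and \citet{tsigler2023benign}. Appendix~\ref{app:lower} proves it directly. The last item serves only to cover sample sizes below $c_0$.

\begin{proposition}[ridge lower bounds]\label{prop:ridge}
Suppose that Assumption~\ref{as:main} holds and $w^*$ has a symmetric prior. On $\Omega$, the following hold for every $\lambda>0$, with $k:=\min\{k^*,m\}$ and $\tl:=\lambda+\tau_k$.
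\begin{enumerate}
\item[(a)] If $k=k^*$, then $B^\ridge\gtrsim\tl^2\|\bar w_{\le k}\|_{\Sigma^{-1}}^2+\|\bar w_{>k}\|_\Sigma^2$.
\item[(b)] $V^\ridge\gtrsim k/n$.
\item[(c)] $\|\bar w\|_\Sigma^2\le2B^\ridge+2Ln\|\bar w\|_\Sigma^2V^\ridge$.
\end{enumerate}
\end{proposition}

\section{GD dominates ridge regression}\label{sec:main}
\paragraph{An upper bound for GD.}
We begin with the bound whose proof is shortened the most. The proof is in Appendix~\ref{app:upper}.

\begin{theorem}[upper bound for GD]\label{thm:upper}
Under Assumption~\ref{as:main}, the following holds on $\Omega$, and so with probability at least $1-e^{-n/c_0}$. For every $\lambda>0$, every $\eta\le1/\|K\|$, and every $k\le n/c_0$ such that $\tl:=\lambda+\tau_k\ge c_0\lambda_{k+1}$, GD stopped at $t=\lfloor1/(\eta\lambda)\rfloor$ satisfies
\[
B^\gd\lesssim\Ew\Big[\tl^2\|w^*_{\le k}\|_{\Sigma^{-1}}^2+\|w^*_{>k}\|_\Sigma^2\Big],\qquad
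V^\gd\lesssim\frac Dn,\qquad\text{where }D:=k+\frac1{\tl^2}\sum_{i>k}\lambda_i^2 .
\]
\end{theorem}

For fixed $w^*$ and $t\ge1$, the choice $\lambda=1/(\eta t)$ and $k=k^*$ gives Theorem~3.1 of \citet{wu2025risk}; at $t=0$ their bound is trivial.\footnote{Their statement does not list conditionally centered noise as a hypothesis, but their proof uses it when it bounds the second moment matrix of the noise vector by $\sigma^2I$. It cannot be dropped. If $x\sim\mathcal N(0,1)$ and $y=1$, then $w^*=0$, and one step with $\eta=1/2$ has excess risk distributed as $\chi_1^2/(4n)$. This exceeds any fixed multiple of $1/n$ with constant probability. Their Theorem~3.2 assumes centered noise explicitly.}
Each of the three occurrences of $c_0$ in the theorem may be replaced by a larger constant. The proof uses nothing about GD except \eqref{eq:scalar}, so ridge regression obeys the same bound with the same constants.

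\paragraph{GD is within a constant of ridge regression.}
Next is Theorem~3.2 of \citet{wu2025risk}, with one event serving all $\lambda$ and $\eta$.

\begin{theorem}[GD versus ridge]\label{thm:main}
For every problem in $\Lb_b'$ and every $n\ge1$, the following holds with probability at least $1-e^{-n/c_0}$. For every $\lambda\ge0$ and every $\eta\le1/\|K\|$, there is a stopping time $t\ge0$ such that
\[
\E[\risk(\hat w_t^\gd)\mid X]\lesssim(1+b)\,\E[\risk(\hat w^\ridge_\lambda)\mid X].
\]
For $\lambda>0$, one may take $t=\lfloor1/(\eta\lambda)\rfloor$ if $k^*\le m$, and $t=0$ otherwise.
\end{theorem}
\begin{proof}
Work on $\Omega$, and first let $\lambda>0$. Recall that \eqref{eq:bv} is an equality in $\Lb_b'$.

If $k^*\le m$, take $t=\lfloor1/(\eta\lambda)\rfloor$. Then $V^\gd\le4V^\ridge$ by \eqref{eq:scalar}, and $B^\gd\lesssim B^\ridge$ by Theorem~\ref{thm:upper} and Proposition~\ref{prop:ridge}(a).

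If $k^*>m$, take $t=0$, whose risk is $\|\bar w\|_\Sigma^2\le b\sigma^2$. When $n\ge c_0$, we have $m\ge n/(2c_0)$, so Proposition~\ref{prop:ridge}(b) gives $V^\ridge\gtrsim1$, which suffices. When $n<c_0$, Proposition~\ref{prop:ridge}(c) gives $\|\bar w\|_\Sigma^2\le2B^\ridge+2Lc_0b\,\sigma^2V^\ridge$.

Finally, let $\lambda=0$. As $t\to\infty$, GD and its conditional risk converge to $\hat w_0^\ridge$ and its conditional risk. If this limit is positive, every large $t$ works. If it is zero, then $\sigma=0$ or $X=0$, and $t=0$ works.
\end{proof}

\paragraph{Fixed signals and a polynomial gap.}
Two corollaries, proved in Appendix~\ref{app:cor}, round out the result. The first replaces the prior by symmetry of the design. The second shows that the comparison cannot be reversed.

\begin{corollary}[fixed signals]\label{cor:fixed}
For every problem in $\Lb_b$, every $n\ge1$, every $\lambda\ge0$, and every $\eta\le1/\|K\|$, there is $t\ge0$ such that, with probability at least $1-e^{-n/c_0}$,
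\[
\E[\risk(\hat w_t^\gd)\mid X]\lesssim(1+b)\,\E\risk(\hat w^\ridge_\lambda).
\]
\end{corollary}

\begin{corollary}[a hard example for ridge]\label{cor:gap}
Let $x$ be centered Gaussian with $\lambda_i=i^{-a}$ for some $a>1$, let $w^*=e_1$, and let the noise be $\mathcal N(0,1/b)$, independent of $x$. This problem lies in both $\Lb_b$ and $\Lb_b'$. For $n\ge c_0$, $\eta\le\min\{1,1/\|K\|\}$, and $t=\lceil\log(n)/\eta\rceil$,
\[
\E\risk(\hat w^\gd_t)\lesssim\frac{\log n}n,\qquad
\inf_{\lambda\ge0}\E\risk(\hat w_\lambda^\ridge)\gtrsim n^{-\frac{2a}{2a+1}},
\]
with constants depending on $a$ and $b$.
\end{corollary}

\paragraph{Comparison with \citet{wu2025risk}.}
The two theorems are theirs, as is the device of falling back on $t=0$ when the ridge variance is large. Their proof of the upper bound runs through eight lemmas. It writes GD as a ridge estimator with a matrix-valued penalty, splits the bias and variance operators into head and tail blocks, and estimates the resulting terms one by one. In Appendix~\ref{app:upper}, the operators produced by GD are never split into blocks, and every bound on them is an inequality between scalar functions. Their comparison also relies on the full lower bound of \citet{tsigler2023benign}, which Appendix~\ref{app:lower} replaces.

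\section{Additional related works}
\paragraph{Spectral regularization.}
Passing from $\Sigma$ to $\hS+\lambda I$ is a classical step in the analysis of kernel methods and spectral filters \citep{caponnetto2007optimal,bauer2007regularization,blanchard2018optimal}. There the explicit regularization $\lambda$ must be large enough for the covariance to concentrate, which excludes the regime $\lambda\ll\tau_k$ of benign overfitting. We make the same step at the level $\tl$. This is possible because each nonzero eigenvalue $s$ of $\hS$ satisfies $s+\lambda\ge\tl/2$, so the bounds \eqref{eq:scalar} also hold at that level, up to a constant.

\paragraph{Benign overfitting.}
The critical index, and the fact that the tail of the Gram matrix acts as an extra penalty, come from \citet{bartlett2020benign} and \citet{tsigler2023benign}. So do two ideas in Appendix~\ref{app:lower}: keeping only diagonal entries in the bias, and applying Cauchy--Schwarz column by column in the variance. The sign-flipping argument for fixed signals is from \citet{zou2021benefits}. Bounds on the population norm by the empirical norm plus a Euclidean term, similar to our change of norm, have been used for interpolators by \citet{koehler2021uniform} and \citet{chinot2022robustness}.

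\paragraph{Instance-wise bounds for GD.}
The deterministic comparison of variances goes back to \citet{ali2019continuous} and \citet{zou2022risk}. Two later papers obtain bounds that capture the exponential decay of the GD bias, which Theorem~\ref{thm:upper} does not. \citet{lecue2025sharp} treat holomorphic filters by contour integration, assuming that $\tr(\Sigma(\Sigma+\lambda I)^{-1})$ is small relative to $n$. \citet{kim2026pcr} combine leave-one-out arguments with Schur multipliers to prove matching bounds for GD, and show that principal component regression dominates it. The GD upper bound in their main text holds with probability $1-\exp(-k^*/c)$ and takes its variance term from \citet{wu2025risk}. Both papers use heavier tools to reach sharper conclusions.

\section{Concluding remarks}
Once the risk is measured in the norm of $\hS+\tl I$, the upper bound for GD is essentially a fixed-design calculation. The dominance of GD over ridge then follows from elementary bounds on leverage scores.

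\paragraph{Other filters.}
For $\lambda>0$, Theorems~\ref{thm:upper} and~\ref{thm:main} use only \eqref{eq:scalar} and the option of returning zero. They therefore apply unchanged to gradient flow stopped at time $1/\lambda$, and to principal component regression with eigenvalue threshold $\lambda$.

\paragraph{Weaker assumptions.}
Independence and subgaussianity enter the two theorems only through Lemma~\ref{lem:event}. It would be interesting to know how far \eqref{E1}--\eqref{E4} can be relaxed, and whether the factor $1+b$ is necessary.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\paragraph{Notation.}
Let $g$ and $q$ be the functions of GD, and set
\[
H:=\hS+\tl I,\qquad G:=g(\hS),\qquad Q:=\hS q(\hS)^2 .
\]
These operators commute. Since $\tau_k\le\tl$ and $L\lambda_{k+1}\le\tl/8$, \eqref{E2} gives
\begin{equation}\label{eq:tail}
\tfrac12\tl I\preceq K_{>k}+\lambda I\preceq\tfrac32\tl I .
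\end{equation}

\paragraph{Change of norm.}
For any $v$, use \eqref{E1} and $\lambda_{k+1}\le\tl$, then $v_{\le k}=v-v_{>k}$, and then $\|K_{>k}\|\le\frac32\tl$:
\begin{equation}\label{eq:norm}
\|v\|_\Sigma^2\le2\|v_{\le k}\|_{\hS}^2+\tl\|v\|^2\le4\|v\|_{\hS}^2+4\|v_{>k}\|_{\hS}^2+\tl\|v\|^2\le7\|v\|_H^2 .
\end{equation}
Passing to dual norms gives $\|v_{\le k}\|_{H^{-1}}^2\le7\|v_{\le k}\|_{\Sigma^{-1}}^2$.

\paragraph{Scalar bounds.}
Let $s$ be an eigenvalue of $\hS$. By \eqref{eq:scalar} and $\lambda\le\tl$, we have $g(s)\le2\tl/(s+\tl)$. If $s\ne0$, then $s$ is an eigenvalue of $K\succeq K_{>k}$, so \eqref{eq:tail} gives $\tl\le2(s+\lambda)$, and \eqref{eq:scalar} gives $q(s)\le6/(s+\tl)$. Therefore
\begin{equation}\label{eq:ops}
G^2H\preceq4\tl^2H^{-1},\qquad Q\preceq36\,\hS H^{-2},\qquad (I-G)^2H=\hS QH\preceq36\,\hS .
\end{equation}

\paragraph{Variance error.}
The operator $\hS H^{-2}$ is bounded both by $H^{-1}$ and by $\hS/\tl^2$. Use the first bound for $i\le k$ and the second for $i>k$. By the dual form of \eqref{eq:norm} and by \eqref{E3},
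\[
nV^\gd=\sum_i\lambda_iQ_{ii}\le36\sum_{i\le k}\lambda_i\|e_i\|_{H^{-1}}^2+\frac{36}{\tl^2}\sum_{i>k}\lambda_i\|a_i\|^2\le252k+\frac{36L}{\tl^2}\sum_{i>k}\lambda_i^2 .
\]

\paragraph{Bias error.}
Write $Gw^*=Gw^*_{\le k}-(I-G)w^*_{>k}+w^*_{>k}$. By \eqref{eq:norm}, its dual form, and \eqref{eq:ops},
\begin{gather*}
\|Gw^*_{\le k}\|_\Sigma^2\le7\|Gw^*_{\le k}\|_H^2\le28\tl^2\|w^*_{\le k}\|_{H^{-1}}^2\le196\tl^2\|w^*_{\le k}\|_{\Sigma^{-1}}^2,\\
\|(I-G)w^*_{>k}\|_\Sigma^2\le7\|(I-G)w^*_{>k}\|_H^2\le252\|w^*_{>k}\|_{\hS}^2 .
\end{gather*}
The third term contributes $\|w^*_{>k}\|_\Sigma^2$. Sum the three bounds at the cost of a factor of three, take $\Ew$, and apply \eqref{E4}.\qed

\section{Proof of Proposition~\ref{prop:ridge}}\label{app:lower}
\paragraph{Leverage scores.}
Let $h_i:=a_i^\top(K+\lambda I)^{-1}a_i$. For ridge regression,
\[
g(\hS)=I-\tfrac1nX^\top(K+\lambda I)^{-1}X,\qquad \hS q(\hS)^2=\tfrac1nX^\top(K+\lambda I)^{-2}X .
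\]
The $i$-th diagonal entry of the first operator is $1-h_i$. That of the second is $\|(K+\lambda I)^{-1}a_i\|^2$, which is at least $h_i^2/\|a_i\|^2$ by Cauchy--Schwarz (with $0/0:=0$). Under a symmetric prior, $B^\ridge=\sum_i\bar w_i^2\|g(\hS)e_i\|_\Sigma^2$. Hence
\begin{equation}\label{eq:lev}
B^\ridge\ge\sum_i\bar w_i^2\lambda_i(1-h_i)^2,\qquad nV^\ridge\ge\sum_i\frac{\lambda_ih_i^2}{\|a_i\|^2}.
\end{equation}
For $1\le i\le k$, \eqref{E1} and the inequality $k-1<k^*$ give, respectively,
\begin{equation}\label{eq:head}
\|a_i\|^2\le\tfrac32\lambda_i,\qquad \tl\le\lambda+\tau_{k-1}<c_0\lambda_k\le c_0\lambda_i .
\end{equation}

\paragraph{(a) Bias error.}
Since $k=k^*$, \eqref{eq:tail} holds. For $i\le k$ it gives $K+\lambda I\succeq a_ia_i^\top+\frac12\tl I$, so $h_i\le\|a_i\|^2/(\|a_i\|^2+\tl/2)$. By \eqref{eq:head},
\[
1-h_i\ge\frac{\tl}{2\|a_i\|^2+\tl}\ge\frac{\tl}{(3+c_0)\lambda_i}.
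\]
For $i>k$ it gives $\lambda_ih_i\le2\lambda_i\|a_i\|^2/\tl\le2\|a_i\|^2/c_0$. By $(1-h_i)^2\ge1-2h_i$, \eqref{E4}, and $c_0=8L$,
\[
\sum_{i>k}\bar w_i^2\lambda_i(1-h_i)^2\ge\sum_{i>k}\bar w_i^2\Big(\lambda_i-\frac{4\|a_i\|^2}{c_0}\Big)\ge\frac12\|\bar w_{>k}\|_\Sigma^2 .
\]
Insert both bounds in \eqref{eq:lev}.

\paragraph{(b) Variance error.}
We may assume $k\ge1$. By \eqref{E2} and \eqref{eq:head}, $K_{>k}+\lambda I\preceq2c_0\lambda_kI$. By \eqref{E1}, $K_{\le k}$ has $k$ eigenvalues that are at least $\lambda_k/2$. Thus
\[
\sum_{i\le k}h_i=\tr\big(K_{\le k}(K+\lambda I)^{-1}\big)\ge\tr\big(K_{\le k}(K_{\le k}+2c_0\lambda_kI)^{-1}\big)\ge\frac k{1+4c_0}.
\]
By \eqref{eq:lev}, \eqref{eq:head}, and Cauchy--Schwarz, $nV^\ridge\ge\frac23\sum_{i\le k}h_i^2\gtrsim k$.

\paragraph{(c) Small samples.}
Since $1\le2(1-h_i)^2+2h_i^2$, \eqref{eq:lev} gives $\lambda_i\le2\lambda_i(1-h_i)^2+2nV^\ridge\|a_i\|^2$ for every $i$. Multiply by $\bar w_i^2$, sum, and use \eqref{eq:lev} and the case $k=0$ of \eqref{E4}.\qed

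\section{Proofs of the corollaries}\label{app:cor}
\subsection{Proof of Corollary~\ref{cor:fixed}}
Changing the signs of columns preserves the law of $X$. So the expected risk of ridge is unchanged if we give the coordinates of $w^*$ independent random signs, which is a symmetric prior with $\bar w=w^*$. The event $\Omega$ for this prior has probability at least $1-e^{-1/c_0}$, so lower bounds on that event hold in expectation up to a constant.

Let $\lambda>0$. If $k^*>m$, the proof of Theorem~\ref{thm:main} then shows that $t=0$ works. If $k:=k^*\le m$, take $t=\lfloor1/(\eta\lambda)\rfloor$ and apply Theorem~\ref{thm:upper} to the fixed $w^*$. Parts (a) and (b) of Proposition~\ref{prop:ridge} account for every term of that bound except the tail sum in $D$.

For this sum, fix $i>k$ and let $v$ be the projection of $a_i$ onto the orthogonal complement of $a_1,\dots,a_k$. The columns are independent with $\E a_ja_j^\top=\lambda_jI/n$, and $k\le n/2$. Therefore
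\[
\E\,v^\top a_i\ge\lambda_i/2,\qquad \E\,v^\top(K+\lambda I)v\le\E\|a_i\|^4+\tl\lambda_i\lesssim\tl\lambda_i .
\]
Cauchy--Schwarz gives $(\E\,v^\top a_i)^2\le\E h_i\cdot\E\,v^\top(K+\lambda I)v$, so $\E h_i\gtrsim\lambda_i/\tl$. By \eqref{eq:lev}, Cauchy--Schwarz again, and $\E\|a_i\|^2=\lambda_i$,
\[
n\,\E V^\ridge\ge\sum_{i>k}(\E h_i)^2\gtrsim\frac1{\tl^2}\sum_{i>k}\lambda_i^2 .
\]

As $\lambda\downarrow0$, the expected ridge bias converges by dominated convergence, and the expected variance by monotone convergence. If $\E\risk(\hat w_0^\ridge)>0$, the case $\lambda=0$ thus follows from that of a small $\lambda>0$. Otherwise $\sigma=0$, so $w^*=0$ and $t=0$ works.\qed

\subsection{Proof of Corollary~\ref{cor:gap}}
\emph{Ridge regression.} The point mass at $e_1$ is a symmetric prior, so Proposition~\ref{prop:ridge} applies on $\Omega$. If $k^*=0$ then $B^\ridge\gtrsim1$, and if $k^*>m$ then $V^\ridge\gtrsim1$. Otherwise $\tl\ge(k^*+1)^{-a}$, and
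\[
B^\ridge+V^\ridge\gtrsim(k^*)^{-2a}+k^*/n\ge n^{-\frac{2a}{2a+1}} .
\]
The bound extends to $\lambda=0$ by continuity. Now take expectations.

\emph{Gradient descent.} We have $\log n\le\eta t\le\log n+1$. Since $sq(s)^2\le q(s)\le\eta t$, we get $V^\gd\le\eta t\tr(\Sigma)/n$. Also $g(s)^2\le e^{-2\eta ts}\le1/n+4(s-1)^2$, as one sees by treating $s\ge1/2$ and $s<1/2$ separately. Using $\Sigma\preceq I$ and $\E\hS e_1=e_1$,
\[
\E B^\gd\le\E\|g(\hS)e_1\|^2\le\frac1n+4\,\E\|\hS e_1-e_1\|^2=\frac{5+4\tr(\Sigma)}n .
\]
The claim follows from \eqref{eq:bv}.\qed

\end{document}
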